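\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tp}{\tilde p}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Efficient Estimation of Unnormalized Models with Missing Data\\ from an Optimal Number of Imputations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fractional imputation estimators for unnormalized models need infinitely many imputations per observation to be consistent, and even then they are generally inefficient. We show that if the data have $K$ nonempty missing patterns and are missing at random, with an arbitrary unknown mechanism, then $K$ imputations per observation suffice to attain the Cram\'er--Rao bound. One imputation suffices for monotone patterns. The method rests on new simulated estimating equations that are exactly unbiased under every such mechanism. The number $K$ is optimal: for a broad class of pattern families, which includes unrestricted missingness, unbiased estimating equations with fewer imputations fail to identify even a one-parameter model.
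\end{abstract}

\section{INTRODUCTION}

An unnormalized model is a family of densities
\begin{equation}\label{eq:model}
p_\theta(x)=\frac{\tp(x;\theta)}{Z(\theta)},\qquad Z(\theta)=\int\tp(x;\theta)\,\mu(\mathrm dx),
\end{equation}
in which $\tp$ can be evaluated and $Z$ cannot. With complete data, $\theta$ can be estimated by noise contrastive estimation \citep[NCE;][]{GH} or score matching \citep{Hyv}. Missing values add a second difficulty, because the conditional law of the missing part has its own normalizing constant for every observation.

\citet{UMK} combined these two methods with fractional imputation \citep{Kim} to obtain the estimators FINCE and FISCORE. Their main result is asymptotic normality at rate $\sqrt n$. It has three limitations. First, it treats the limit in which the number $m$ of imputations per observation is infinite; they note that the estimators are inconsistent for fixed $m$. Second, the covariance is a sandwich matrix that generally exceeds the Cram\'er--Rao bound, and they leave efficient estimation as future work. Third, their convergence result requires a $\sqrt n$-consistent starting value and a condition on a spectral radius. We remove all three limitations and determine how small $m$ can be.

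The closest later work is by \citet{GLR}, mainly for data missing completely at random. They bound the marginal Fisher divergence of an importance-weighted score matching estimator by $\min(n,m)^{-1/2}$, up to logarithms, so their best rate uses about $n^2$ evaluations of $\tp$. Variational NCE \citep{RG} relies on the variational family containing the true conditional law. Monte Carlo likelihood \citep{SG} needs a growing number of draws per observation. Randomized multilevel methods \citep{RhG,GI} remove the bias with a random and unbounded number of draws. The efficient estimators of \citet{UKTM} are for complete data.

A fixed number of draws is enough for the method of simulated moments \citep{McF}, and \citet{Evd} showed that its simulation noise can be removed with a single draw. That method starts from moments that can be simulated without bias. Here we cannot simulate the observed data, because the missing mechanism is unknown, and nonmonotone mechanisms are difficult even to model \citep{ST}. The main task is therefore to find such moments.

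Our contributions are the following.
\begin{itemize}
\item For any $K$ nonempty patterns, we construct estimating functions that evaluate $\tp$ at $K$ points. They are exactly unbiased under every missing at random (MAR) mechanism, and they identify $\theta$ whenever the likelihood does (Theorem~\ref{thm:exact}). One point is enough for monotone patterns, which include the setting of the main theorems of \citet{UMK}.
\item We obtain from them an estimator that attains the observed-data Cram\'er--Rao bound, together with confidence intervals (Theorem~\ref{thm:main}). It needs no starting value, no smoothness in $x$, and no model or positivity condition for the mechanism.
\item We prove that $K$ points are necessary for unbiased, identifying estimating functions on every hereditary family of patterns (Theorem~\ref{thm:lower}). In dimension $d\ge2$, the exact number is thus $d+1$ if any one coordinate can be missing, and $2^d-1$ if missingness is unrestricted.
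\end{itemize}

\section{PRELIMINARY}

\subsection{Notations}

Let $x=(x_1,\dots,x_d)\in\mathbb R^d$ and $[d]=\{1,\dots,d\}$. We take $\mu$ to be a product probability measure from which we can sample. This is arranged by dividing $\tp$ by a product proposal density, and it allows both discrete and continuous coordinates. For $r\subseteq[d]$ we write $x=(x_r,x_{-r})$ and $p_{\theta,r}(x_r)=\int p_\theta\dd\mu_{-r}$, so that $p_{\theta,\emptyset}=1$. The true parameter is $\theta_0$, and we abbreviate $p_0=p_{\theta_0}$ and $\E=\E_{\theta_0}$. Norms are Euclidean or Frobenius, and $u^{\otimes2}=uu^\top$. Appendix~\ref{app:not} lists the main symbols.

\subsection{Missing Data and Imputation}

We observe $n$ independent copies of $O=(R,X_R)$. Here $X\sim p_0$, and the pattern $R$ is the set of observed coordinates. It takes values in a known family $\cR$. Let $\cR_+=\cR\setminus\{\emptyset\}$ and $K=|\cR_+|$. The family is \emph{monotone} if it is totally ordered by inclusion. Except in Section~\ref{sec:mnar}, the mechanism is MAR:
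\begin{equation}\label{eq:mar}
\Pr(R=r\mid X=x)=\pi_r(x_r),\qquad \sum_{r\in\cR}\pi_r(x_r)=1\quad\text{for all }x .
\end{equation}
The $\pi_r$ are unknown nonnegative measurable functions. The law $P_\theta$ of $O$ has density $\pi_rp_{\theta,r}$. With $v(x)=\nabla_\theta\log\tp(x;\theta_0)$, its score and Fisher information are
\[
S(O)=\E[v(X)\mid O]-\E[v(X)],\qquad \cI=\E[S^{\otimes2}].
\]

By the \emph{number of imputations} $m$ we mean the number of points per observation at which $\tp$ is evaluated, noise points included. As in fractional imputation, the points are drawn once and only their weights change with $\theta$.

\begin{assumption}\label{as}
(a) The set $\Theta\subset\mathbb R^k$ is compact and convex, with $\theta_0$ in its interior.

(b) We have $Z>0$, and the set $\{x:\tp(x;\theta)>0\}$ does not depend on $\theta$. The function $\tp$ is twice continuously differentiable in $\theta$. On $\Theta$, it and its first two derivatives are bounded in norm by a function $F(x)\ge1$ with $\int F^{4m+1}\dd\mu<\infty$.

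(c) $\E\|v(X)\|^2<\infty$, the matrix $\cI$ is nonsingular, and $P_\theta\ne P_{\theta_0}$ for $\theta\neq\theta_0$.
\end{assumption}

The moment condition in (b) asks for a proposal with sufficiently heavy tails. Condition (c) is the usual requirement for maximum likelihood.

\section{BALANCED IMPUTATION}

We turn each observation into a point $T$ with a signed weight $w(\theta)$. Positive weights correspond to imputed data and negative weights to noise. The two weighted distributions will agree exactly when $\theta=\theta_0$.

\subsection{General Missing Patterns}

A conditional expectation given $X_r$ has the denominator $p_{\theta,r}$, and estimating this denominator causes the bias of fractional imputation. We instead multiply every integrand by the product of the denominators of \emph{all} patterns. What remains is a product of marginals, and one draw estimates each factor without bias. The multiplier is the same for every pattern, so the unknown $\pi_r$ still add up to one.

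\begin{algo}[general patterns, $m=K$]\label{al:gen}
Draw a fair sign $\sigma$ and points $V$ and $V^s$, $s\in\cR_+$, from $\mu$, all independently.
\begin{enumerate}
\item Set $T=(X_R,V_{-R})$ if $\sigma=1$, and $T=V$ if $\sigma=-1$.
\item For $s\in\cR_+$, set $\xi_s=V^s$ if $\sigma=1$ and $s=R$. Otherwise set $\xi_s=(T_s,V^s_{-s})$.
\item Return $T$ and $w(\theta)=\sigma\prod_{s\in\cR_+}\tp(\xi_s;\theta)$.
\end{enumerate}
\end{algo}

For bounded $\psi$, we show in Appendix~\ref{app:upper} that
\begin{equation}\label{eq:key}
\E[\psi(T)w(\theta)]=\frac{Z(\theta)^K}{2}\int\psi\,\Big\{\sum_{r\in\cR}\pi_r\,p_{0,r}\prod_{s\in\cR\setminus\{r\}}p_{\theta,s}-\prod_{s\in\cR}p_{\theta,s}\Big\}\dd\mu .
\end{equation}
At $\theta=\theta_0$ the expression in braces is $(\sum_r\pi_r-1)\prod_sp_{0,s}=0$.

\subsection{Monotone Missing Patterns}

Let $\cR_+=\{r_1\subset\dots\subset r_K\}$ and $r_0=\emptyset$. Following the classical factorization of the monotone likelihood \citep{LR}, we treat one conditional law at a time.

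\begin{algo}[monotone patterns, $m=1$]\label{al:mon}
Draw a fair sign $\sigma$, a uniform $J\in[K]$ and $V\sim\mu$, all independently.
\begin{enumerate}
\item If $R\not\supseteq r_J$, return $w\equiv0$ and an arbitrary fixed $T$.
\item Otherwise let $\xi=(X_{r_{J-1}},V_{-r_{J-1}})$. Set $T=(J,X_{r_J})$ if $\sigma=1$, and $T=(J,\xi_{r_J})$ if $\sigma=-1$.
\item Return $T$ and $w(\theta)=\sigma\,\tp(\xi;\theta)$.
\end{enumerate}
\end{algo}

\subsection{The Estimator}

Generate the draws for one observation from a uniform random vector $U$ on a unit cube, independently across observations and of the data. Each of $T$, $O$ and $U$ lies in a finite disjoint union of Euclidean spaces. By a rectangle we mean a product of intervals with rational or infinite endpoints in one component. Let $(\psi_l)_{l\ge1}$ enumerate the indicators of rectangles for $T$. Let $(\alpha_l,\beta_l)_{l\ge1}$ enumerate the pairs of such indicators for $O$ and $U$. Define
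\[
z^{(1)}(\theta)=\big(l^{-1}\psi_l(T)w(\theta)\big)_{l\le L},\qquad
z^{(2)}=\big(l^{-1}\alpha_l(O)\{\beta_l(U)-\E\beta_l(U)\}\big)_{l\le L},
\]
and stack them into $z(\theta)\in\mathbb R^{2L}$. The entries of $z^{(2)}$ are control variates and need no evaluation of $\tp$. A bar denotes a sample mean.

\begin{algo}[estimation]\label{al:est}
Choose any deterministic sequence $L=L_n\to\infty$, and let $\lambda=n^{-1/5}$.
\begin{enumerate}
\item Let $\tilde\theta$ minimize $\|\bar z^{(1)}(\theta)\|$ over $\Theta$.
\item Compute $\hat\Sigma=n^{-1}\sum_iz_i(\tilde\theta)^{\otimes2}$ and $\hat\Gamma=\nabla_{\theta^\top}\bar z(\tilde\theta)$. Put $\hat B=-(\hat\Sigma+\lambda I)^{-1}\hat\Gamma$ and $\hat\cI=-\hat B^\top\hat\Gamma$.
\item Return $\hat\theta=\tilde\theta+\hat\cI^{-1}\hat B^\top\bar z(\tilde\theta)$, or $\tilde\theta$ if $\hat\cI$ is singular.
\end{enumerate}
\end{algo}

\begin{remark}[Relation to the method of moments]
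Algorithm~\ref{al:est} uses two known ideas. A rich set of moments gives efficiency when its span contains the score \citep{Cha,CF}, and simulation noise can be removed without further draws \citep{Evd}. The new ingredient is the set of moments \eqref{eq:key}.
\end{remark}

\section{ASYMPTOTICS AND CONFIDENCE INTERVALS}

All proofs are in the appendices.

\subsection{Efficiency with a Fixed Number of Imputations}

In the next two theorems, $(T,w)$ comes from Algorithm~\ref{al:gen} with $m=K$ or, if $\cR$ is monotone, from Algorithm~\ref{al:mon} with $m=1$.

\begin{theorem}\label{thm:exact}
Suppose that \eqref{eq:mar} and Assumption~\ref{as} hold, and let $\psi$ range over bounded measurable functions.
\begin{enumerate}
\item[(i)] $\E_\theta[\psi(T)w(\theta)]=0$ for all $\psi$ and all $\theta\in\Theta$.
\item[(ii)] If $\theta\ne\theta_0$, then $\E[\psi(T)w(\theta)]\ne0$ for some $\psi$.
\item[(iii)] Each coordinate of $S$ is an $L^2$ limit of functions of the form $\E[\psi(T)w(\theta_0)\mid O]$.
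\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}
Under the same conditions, $\tilde\theta-\theta_0=O_p(n^{-1/2})$, $\hat\cI\to\cI$ in probability, and
\[
\sqrt n(\hat\theta-\theta_0)=\cI^{-1}\frac1{\sqrt n}\sum_{i=1}^nS(O_i)+o_p(1)\ \stackrel{d}{\rightarrow}\ \mathrm N(0,\cI^{-1}).
\]
\end{theorem}

This is the expansion of the maximum likelihood estimator computed with exact integrals. No regular estimator has a smaller asymptotic covariance, even if $Z$ and the mechanism are known \citep[Chapter 8]{vdV}. A single update suffices, so no spectral radius condition arises. Slutsky's lemma gives confidence intervals.

\begin{corollary}
Let $u\in\mathbb R^k$ be nonzero and let $q$ be the $(1-\gamma/2)$-quantile of $\mathrm N(0,1)$. The interval $u^\top\hat\theta\pm q\,(u^\top\hat\cI^{-1}u/n)^{1/2}$ covers $u^\top\theta_0$ with probability tending to $1-\gamma$.
\end{corollary}

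\begin{remark}[Thinning]\label{rem:thin}
Multiplying $w$ by an independent Bernoulli variable with fixed mean $\rho>0$ preserves Theorem~\ref{thm:exact} and the proof of Theorem~\ref{thm:main}. So for any fixed $\varepsilon>0$, efficiency is attained with an expected total of at most $\varepsilon n$ evaluation points.
\end{remark}

\subsection{Optimality of the Number of Imputations}

Call $\cR$ \emph{hereditary} if $d\ge2$, it contains $[d]\setminus\{j\}$ for every $j$, and it contains all supersets of its members. An example is the family in which at most $t\ge1$ coordinates are missing. The case $t=1$ already gives every value $K\ge3$.

Let $\mu$ be uniform on $[0,1]^d$, and let $\mathcal G$ be the set of measurable $g:[0,1]^d\to[0,1]$ with $\int g=2/3$. For a coordinate $j$, let $f(x)=1$ if $x_j\le1/3$ and $f(x)=-1$ otherwise. Consider the models
\[
\tp(x;\theta)=g(x)\{1+\theta f(x)\},\qquad |\theta|\le1/2,\quad g\in\mathcal G,
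\]
and write $\E_{g,\theta,\pi}$ for expectation under the MAR mechanism $\pi$. Evaluating the whole function $\theta\mapsto\tp(\xi;\theta)$ is equivalent to reading $g(\xi)$.

An \emph{$m$-point estimating function} is a bounded measurable function
\[
H=H\big(O,U,g(\xi_1),\dots,g(\xi_m)\big).
\]
Here $U$ is independent auxiliary randomness, and each $\xi_i$ is a measurable function of $O$, $U$ and the values read earlier. We think of $H$ as one coordinate of an estimating equation evaluated at $\theta=0$. The constant $Z(0)=2/3$ is known, so the definition also covers methods such as FINCE that treat it as an extra parameter. Let $g^\circ=1\{x_j\le2/3\}$ and $\pi^\circ_r=1/|\cR|$.

\begin{theorem}\label{thm:lower}
Let $\cR$ be hereditary. There are a coordinate $j$ and a constant $C$, depending only on $\cR$, such that every $m$-point estimating function with $m<K$ satisfies
\begin{equation}\label{eq:lower}
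\sup_{|\theta|\le1/2}\big|\E_{g^\circ,\theta,\pi^\circ}H\big|\ \le\ C\sup_{g\in\mathcal G,\ \pi}\big|\E_{g,0,\pi}H\big| .
\end{equation}
\end{theorem}

The right side is the worst-case bias. If it is zero, then in the model given by $g^\circ$ and $\pi^\circ$ the value $0$ solves the population equation whatever the true parameter is. Yet this model is identifiable and has positive Fisher information. Since $C$ does not depend on $H$, no sequence of such functions makes the bias negligible relative to the left side either.

For $m=K$, Theorem~\ref{thm:exact} provides an $H$ with zero bias and a positive left side. Hence $K$ is the exact threshold.

\begin{remark}[Scope]
Theorem~\ref{thm:lower} bounds the number of points that one term of an estimating equation must be able to combine. It does not bound the average cost; see Remark~\ref{rem:thin}. It also uses densities that vanish on part of the space, as Assumption~\ref{as} permits.
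\end{remark}

\section{EXTENSION TO MNAR CASE}\label{sec:mnar}

For data missing not at random (MNAR), we follow \citet{UMK} and specify a propensity model $\pi(r\mid x;\phi)$. Let $\eta=(\theta,\phi)$ and $q(r,x;\eta)=\tp(x;\theta)\pi(r\mid x;\phi)$. The law of $O$ is now fully parametric, so ordinary simulated moments \citep{McF} are available.

Draw a fair sign $\sigma$, a uniform $R'\in\cR$ and $V\sim\mu$ independently. Set $T=O$ if $\sigma=1$ and $T=(R',V_{R'})$ otherwise, and let $w(\eta)=\sigma q(R',V;\eta)$.

\begin{corollary}\label{cor:mnar}
Suppose that Assumption~\ref{as} holds with $m=1$ for $q$, $\eta$ and $v=\nabla_\eta\log q(R,X;\eta_0)$. Then the conclusions of Theorem~\ref{thm:main} hold for $\eta$, for every family $\cR$.
\end{corollary}

\section{A GAUSSIAN EXAMPLE}

The following calculation shows that the gain can be arbitrarily large, even over infinitely many fractional imputations. With respect to Lebesgue measure, let
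\[
\tp(x;\theta)=\exp\{-\tfrac12(5x_1^2-4x_1x_2+x_2^2)+\theta(x_1-x_2)\}.
\]
Then $X_1\sim\mathrm N(-\theta,1)$ and $X_2\mid X_1\sim\mathrm N(2X_1-\theta,1)$. Suppose that $X_1$ is always observed and that $X_2$ is observed with constant probability $\kappa$.

The score matching function is $2\theta-7x_1+3x_2$. Imputing $x_2$ exactly under $\theta'$ turns it into $2\theta-x_1-3\theta'$. The population FISCORE update is therefore
\[
\theta_{t+1}-\theta_0=\tfrac32(1-\kappa)(\theta_t-\theta_0).
\]
For $\kappa<1/3$ it diverges from every start other than $\theta_0$, so the spectral radius condition of \citet{UMK} can fail. For $\kappa=1/3$ every $\theta$ is a fixed point. For $\kappa\ne1/3$ their sandwich variance is $(1+9\kappa)/(3\kappa-1)^2$.

In contrast, Assumption~\ref{as} holds with a product Cauchy proposal, and $\cI=1+\kappa$. Theorem~\ref{thm:main} gives the variance $1/(1+\kappa)$ with one imputation. At $\kappa=1/2$ the two variances are $22$ and $2/3$.

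\section{CONCLUSION}

Under an unknown MAR mechanism, an unnormalized model can be estimated efficiently with one imputation for each nonempty pattern. For hereditary families, exactly unbiased estimating equations cannot do with fewer. Our results are asymptotic for a fixed model. A product of $K$ weights can have a large variance, and we give no rate for the remainder in Theorem~\ref{thm:main}. The choice of proposals and test functions for moderate samples remains to be studied.

\appendix

\section{SUMMARY OF NOTATIONS}\label{app:not}

\begin{center}
\begin{tabular}{l|l}
$\cR$, $K$ & Family of patterns, number of nonempty patterns\\
$O$, $U$ & Observation, auxiliary randomness\\
$p_{\theta,r}$, $\pi_r$ & Marginal density, probability of pattern $r$\\
$S$, $\cI$ & Observed-data score and information\\
$T$, $w(\theta)$, $m$ & Imputed point, signed weight, number of evaluation points\\
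$z(\theta)$, $L$, $\lambda$ & Moment vector, number of test functions, ridge parameter
\end{tabular}
\end{center}

\section{PROOFS OF THE UPPER BOUNDS}\label{app:upper}

Let $\Phi$ be the product of the values of $F$ at the evaluation points, with $\Phi=1$ if there are none. Then $w$ and its first two derivatives are bounded by $m^2\Phi$. If the pattern is held fixed and $X\sim\mu$, every evaluation point has law $\mu$, because $\mu$ is a product measure. Since $p_\theta\le F/Z(\theta)$ and $\pi_r\le1$, H\"older's inequality gives
\begin{equation}\label{eq:env}
\E_\theta\Phi^4\le\frac{|\cR|}{Z(\theta)}\int F^{4m+1}\dd\mu<\infty .
\end{equation}
The same domination justifies the uses of Fubini's theorem and of differentiation under the integral below. By \eqref{eq:mar}, $\E[f(X)\mid O]=\E[f(X)\mid X_r]$ on $\{R=r\}$.

\begin{proof}[Proof of Theorem~\ref{thm:exact} for Algorithm~\ref{al:gen}]
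Given $(O,\sigma,T)$, the factors of $w$ are independent. The factor $\tp((T_s,V^s_{-s});\theta)$ has mean $Z(\theta)p_{\theta,s}(T_s)$, and $\tp(V^s;\theta)$ has mean $Z(\theta)$. Recall that $p_{\theta,\emptyset}=1$. With products taken over $\cR$, we get for every $r\in\cR$
\begin{equation}\label{eq:cond}
\E[\psi(T)w(\theta)\mid O=(r,x_r)]=\frac{Z(\theta)^K}2\Big\{\int\psi\prod_{s\ne r}p_{\theta,s}\dd\mu_{-r}-\int\psi\prod_sp_{\theta,s}\dd\mu\Big\}.
\end{equation}
Integrating against $\pi_rp_{0,r}$ and summing over $r$ gives \eqref{eq:key}. This calculation holds with any true value in $\Theta$, which proves (i).

For (ii), suppose that \eqref{eq:key} vanishes for all $\psi$. Then the expression in braces in \eqref{eq:key} is zero almost everywhere. By the common support condition, every $p_{\theta,s}(X_s)$ is almost surely positive under $p_0$. Hence $\sum_r\pi_rp_{0,r}/p_{\theta,r}=1$ almost surely under $p_0$. Taking expectations,
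\[
\sum_r\int\pi_r\,\frac{p_{0,r}^2}{p_{\theta,r}}\dd\mu_r=1 .
\]
The left side is $1+\chi^2(P_{\theta_0}\,\|\,P_\theta)$. So $P_\theta=P_{\theta_0}$, and $\theta=\theta_0$.

For (iii), let $W=\prod_sp_{0,s}$, which is almost surely positive under $p_0$. Put
\[
f_M=v\,1\{p_0>0,\ W>0,\ \|v\|p_0\le MW\},\qquad \psi=2Z(\theta_0)^{-K}f_M\,p_0/W,
\]
with $0/0=0$. The coordinates of $\psi$ are bounded, and \eqref{eq:cond} at $\theta_0$ equals $\E[f_M\mid O]-\E f_M$. As $M\to\infty$, we have $f_M\to v$ in $L^2(p_0)$, so this converges to $S$ in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact} for Algorithm~\ref{al:mon}]
In this proof, write $p_{\theta,j}=p_{\theta,r_j}$ and $\psi^j=\psi(j,\cdot)$. Then
\begin{equation}\label{eq:condm}
\E[\psi(T)w(\theta)\mid O]=\frac{Z(\theta)}{2K}\sum_{j=1}^K1\{R\supseteq r_j\}\,p_{\theta,j-1}\big\{\psi^j-\E_\theta[\psi^j\mid X_{r_{j-1}}]\big\}.
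\end{equation}
The probability $\rho_j=\Pr(R\supseteq r_j\mid X)=1-\sum_{r\subsetneq r_j}\pi_r$ depends only on $X_{r_{j-1}}$. Therefore
\[
\E[\psi(T)w(\theta)]=\frac{Z(\theta)}{2K}\sum_j\int\psi^j\rho_j\,(p_{\theta,j-1}p_{0,j}-p_{0,j-1}p_{\theta,j})\dd\mu .
\]
This holds with any true value, which proves (i).

Suppose that this mean vanishes for all $\psi$. Then the ratios $\Lambda_j=p_{\theta,j}/p_{0,j}$ satisfy $\Lambda_j=\Lambda_{j-1}$ almost surely on $\{\rho_j>0\}$. We have $\Lambda_0=1$ and $\rho_1\ge\dots\ge\rho_j\ge\pi_{r_j}$, so $\Lambda_j=1$ almost surely on $\{R=r_j\}$. Thus $P_\theta=P_{\theta_0}$, which proves (ii).

For (iii), let $v_j=\E[v\mid X_{r_j}]$ and $f_j=v_j1\{\|v_j\|\le Mp_{0,j-1}\}$. Take $\psi^j=2Kf_j/\{Z(\theta_0)p_{0,j-1}\}$, which is bounded. As $M\to\infty$, \eqref{eq:condm} at $\theta_0$ converges in $L^2$ to $\sum_j1\{R\supseteq r_j\}(v_j-v_{j-1})=S$.
\end{proof}

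\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\sum_ll^{-2}<\infty$, the vector $z$ and its first two derivatives are bounded in norm by $C\Phi$, with $C$ independent of $L$. By \eqref{eq:env}, at any fixed $\theta$ the sample means of $z$, $\nabla z$ and $z^{\otimes2}$ are within $O_p(n^{-1/2})$ of their expectations, uniformly in $L$.

The rectangles form a generating $\pi$-system. So a finite signed measure that annihilates every $\psi_l$ is zero, and the $\psi_l$ span a dense subspace of $L^2$ of any finite measure.

\emph{Step 1: the derivative.} Differentiate Theorem~\ref{thm:exact}(i) at $\theta_0$, and use that $U$ is independent of $(X,R)$. This gives $\E[\psi(T)\nabla w(\theta_0)]=-\E[\psi(T)w(\theta_0)S]$. Also $\nabla z^{(2)}=0$ and $\E[z^{(2)}\mid O]=0$. Hence
\begin{equation}\label{eq:info}
\E z(\theta_0)=0,\qquad \Gamma:=\E\nabla_{\theta^\top}z(\theta_0)=-\E[z(\theta_0)S^\top].
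\end{equation}

\emph{Step 2: the initial estimator.} Let $M_L(\theta)=\E z^{(1)}(\theta)$. Suppose that $\nabla M_L(\theta_0)u=0$ for all $L$. Then $\E[\psi(T)w(\theta_0)S^\top u]=0$ for all bounded $\psi$. Theorem~\ref{thm:exact}(iii) gives $\cI u=0$, so $u=0$. The kernels of $\nabla M_L(\theta_0)$ decrease with $L$, so one of them is trivial. For that $L$, the norm $\|M_L(\theta)\|$ is at least a positive multiple of $\|\theta-\theta_0\|$ on an open ball around $\theta_0$.

By Theorem~\ref{thm:exact}(ii), the increasing open sets $\{M_L\ne0\}$ cover the rest of $\Theta$, which is compact. Since $\|M_L\|$ is nondecreasing in $L$, there are $L_0$ and $c>0$ with
\[
\|M_L(\theta)\|\ge c\|\theta-\theta_0\|\qquad(\theta\in\Theta,\ L\ge L_0).
\]
Let $\Delta_n=\sup_\theta\|\nabla\bar z^{(1)}(\theta)-\nabla M_L(\theta)\|$. The function inside the norm is $o_p(1)$ at each $\theta$ and has an $O_p(1)$ Lipschitz constant. A finite net therefore gives $\Delta_n=o_p(1)$. By convexity of $\Theta$ and the definition of $\tilde\theta$,
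\[
c\|\tilde\theta-\theta_0\|\le\|M_L(\tilde\theta)\|\le2\|\bar z^{(1)}(\theta_0)\|+\Delta_n\|\tilde\theta-\theta_0\| .
\]
Thus $\tilde\theta-\theta_0=O_p(n^{-1/2})$.

\emph{Step 3: approximation of the score.} Let $\mathcal H$ be the closed span in $L^2$ of the entries of $z(\theta_0)$, over all $L$. Density of the $\psi_l$ for the finite measure $\E[w(\theta_0)^21\{T\in\cdot\}]$ shows that $\mathcal H$ contains $\psi(T)w(\theta_0)$ for every bounded $\psi$.

The products $\alpha_l(O)\beta_l(U)$ span a dense set of square-integrable functions of $(O,U)$. Applying the continuous map $f\mapsto f-\E[f\mid O]$, we see that $\mathcal H$ contains $f-\E[f\mid O]$ for every such $f$. So $\mathcal H$ contains $\E[\psi(T)w(\theta_0)\mid O]$. By Theorem~\ref{thm:exact}(iii), it contains the coordinates of $S$.

Let $\Sigma=\E[z(\theta_0)^{\otimes2}]$ and $B=-(\Sigma+\lambda I)^{-1}\Gamma$. By \eqref{eq:info}, $B$ minimizes
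\[
\E\|S-B^\top z(\theta_0)\|^2+\lambda\|B\|^2 .
\]
Any fixed finite combination of entries is available once $n$ is large, and its penalty tends to zero. So the minimum tends to zero. Consequently,
\begin{equation}\label{eq:approx}
\E\|S-B^\top z(\theta_0)\|^2\to0,\qquad -B^\top\Gamma=\E[B^\top z(\theta_0)S^\top]\to\cI .
\end{equation}

\emph{Step 4: the update.} Step 2 and the bounds on $z$ show that $\|\hat\Sigma-\Sigma\|$ and $\|\hat\Gamma-\Gamma\|$ are $O_p(n^{-1/2})$, and that $\|\Gamma\|=O(1)$. The resolvent identity gives
\[
\|\hat B-B\|\le\lambda^{-1}\|\hat\Gamma-\Gamma\|+\lambda^{-2}\|\hat\Sigma-\Sigma\|\,\|\Gamma\|=O_p(n^{-1/10}).
\]
Also $\|B\|+\|\hat B\|=O_p(n^{1/5})$. Hence $\hat\cI=-B^\top\Gamma+o_p(1)=\cI+o_p(1)$.

Taylor expansion at $\tilde\theta$ gives $\bar z(\tilde\theta)=\bar z(\theta_0)+\hat\Gamma(\tilde\theta-\theta_0)+O_p(n^{-1})$ in norm. Since $\hat B^\top\hat\Gamma=-\hat\cI$,
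\[
\sqrt n(\hat\theta-\theta_0)=\hat\cI^{-1}\hat B^\top\sqrt n\,\bar z(\theta_0)+O_p(n^{-3/10}).
\]
Because $\|\sqrt n\,\bar z(\theta_0)\|=O_p(1)$, replacing $\hat B$ by $B$ costs $o_p(1)$. Finally, $B^\top z(\theta_0)-S$ has mean zero, and its variance tends to zero by \eqref{eq:approx}. So $\sqrt n\,B^\top\bar z(\theta_0)=\sqrt n\,\bar S+o_p(1)$. The central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mnar}]
Direct integration gives
\[
\E[\psi(T)w(\eta)\mid O]=\frac{Z(\theta)}{2|\cR|}\{\psi(O)-\E_\eta\psi(O)\}.
\]
Properties (i) and (ii) of Theorem~\ref{thm:exact} follow at once, and (iii) follows by truncating $S$. The envelope $\Phi=F(R',V)$ has a finite fourth moment and is independent of the data. The proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\section{PROOF OF THE LOWER BOUND}

We use symmetrization \citep{MP} to turn an $m$-point estimating function into polynomials of degree $m$. Unbiasedness then says that a polynomial vector field is tangent to certain hyperplanes. Such fields are the logarithmic derivations of \citet{Sai}; see \citet{ADS} for work on their minimal degree. We prove the degree bound that we need directly.

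\subsection{Polynomial Maps on Arrays}

Let $\cM$ be a nonempty family of subsets of $[d]$ that is closed under taking subsets. A \emph{cell} is a word $y\in([N]\cup\{*\})^d$. It is \emph{admissible} if its set of starred positions belongs to $\cM$. For an array $a\in\mathbb R^{[N]^d}$, let $a(y)$ be the sum of $a(x)$ over the points $x\in[N]^d$ that agree with $y$ at its unstarred positions.

A \emph{line} in direction $j$ is a set $\ell$ of $N+1$ admissible cells that differ only at position $j$. Let $I_\ell$ be the ideal generated by the linear forms $a(y)$, $y\in\ell$.

For a polynomial map $G$ from arrays to arrays, let $G(y)$ denote the polynomial $a\mapsto G(a)(y)$. We call $G$ \emph{tangent} if for every admissible $y$ there is a polynomial $h_y$ with $G(y)=a(y)h_y$. We call it \emph{local} if, in addition, $h_y\in I_\ell$ for every line $\ell$ containing $y$.

\begin{lemma}\label{lem:euler}
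Let $d\ge2$ and let $\cM$ contain all singletons. Let $G$ be tangent and homogeneous of degree $D\ge1$, with $N\ge2D$. Then $G(a)-c(a)a$ is local for some homogeneous polynomial $c$ of degree $D-1$.
\end{lemma}

\begin{proof}
(a) Let $\ell=\{y^1,\dots,y^N,y^*\}$ be a line, and suppose that $a(y)=0$ for all $y\in\ell$. We claim that $h_y(a)$ is constant on $\ell$. The identity $G(y^*)=\sum_bG(y^b)$ reads $\sum_ba(y^b)(h_{y^b}-h_{y^*})=0$. Evaluate it at $a+t\delta_x$, where $\delta_x$ is the unit array at a point $x$ of $y^b$. Dividing by $t$ and letting $t\to0$ gives $h_{y^b}(a)=h_{y^*}(a)$.

(b) Call $a$ \emph{sparse} if it has fewer than $N$ nonzero entries. Then at every position $j$ some symbol $b\in[N]$ is \emph{unused}, meaning that $a(x)=0$ whenever $x_j=b$. Call an admissible cell \emph{free} for $a$ if it contains an unused symbol.

Fix an unused symbol $b$ at position $j$. The admissible cells with $y_j=b$ are connected by lines in the other directions: first remove the stars one at a time, then change the symbols one at a time. The array $a$ vanishes on these lines, so by (a), $h_y(a)$ is constant on this set of cells. Two such sets with different $j$ intersect. As $d\ge2$, the value $h_y(a)$ is the same for all free cells.

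(c) Take a monomial of degree $D-1$, and let $E$ be the set of points whose variables occur in it. By (b), the polynomials $h_x$ with $x$ free for the indicator of $E$ agree on all arrays supported on $E$. So the monomial has the same coefficient in all of them. Define $c$ by these coefficients. Only monomials supported in the support of $a$ contribute to $h_x(a)$. Hence $h_y(a)=c(a)$ whenever $a$ is sparse and $y$ is free for $a$.

(d) The zero set of $I_\ell$ is a linear space spanned by arrays with at most two nonzero entries. A linear combination $a$ of $D-1$ of these is sparse, so $\ell$ contains a cell that is free for $a$. By (a) and (c), $h_y(a)=c(a)$ for every $y\in\ell$. By polarization, $h_y-c$ vanishes on the whole zero set. Since $I_\ell$ is generated by linear forms, $h_y-c\in I_\ell$.
\end{proof}

Let $A_1,\dots,A_N$ be vector variables of equal length, and put $A_*=\sum_bA_b$. A polynomial has \emph{order $k$ in $A_\alpha$} if it lies in the $k$th power of the ideal generated by the coordinates of $A_\alpha$.

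\begin{lemma}\label{lem:order}
Let $Q_1,\dots,Q_N$ be homogeneous polynomials of degree $D<N$. Suppose that each $Q_b$ has order $k_0\ge2$ in $A_b$, and that $Q_*=\sum_bQ_b$ has order $k_1$ in $A_*$, where $1\le k_1\le k_0$. If $D<k_0+k_1$, then every $Q_b$ is zero.
\end{lemma}

\begin{proof}
Identify each polynomial with its symmetric $D$-linear form. Say that a vector \emph{touches} $\alpha\in[N]\cup\{*\}$ if $A_\alpha$ is nonzero on it. A form of order $k$ in $A_\alpha$ vanishes unless at least $k$ of its arguments touch $\alpha$.

By symmetry it suffices to treat $Q_1$. The space is spanned by vectors of two types, each with an index $b\ne1$:
\begin{itemize}
\item Type I has $A_1=u$, $A_b=-u$ and all other blocks zero. It touches only $1$ and $b$.
\item Type II has $A_b=u$ and all other blocks zero. It touches only $b$ and $*$.
\end{itemize}
We show that $Q_1$ vanishes on such arguments, by induction on the number $i$ of type I arguments. This is clear for $i<k_0$.

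Let $i\ge k_0$. Changing the index of a type I argument changes that argument by a sum of type II vectors. By the induction hypothesis, the value of $Q_1$ is unaffected. Since $N-1\ge D$, we may therefore assume that the type I indices are distinct and differ from all type II indices. Each $b\ne1$ is then touched at most $\max(1,D-i)<k_0$ times, and $*$ is touched at most $D-i<k_1$ times. So $Q_1=Q_*-\sum_{b\ne1}Q_b$ vanishes on these arguments.
\end{proof}

When $\{1\}\in\cM$, define two families on the remaining positions:
\[
\cM_0=\{s\in\cM:1\notin s\},\qquad \cM_1=\{s\setminus\{1\}:1\in s\in\cM\}.
\]
Both are closed under taking subsets. Their sizes satisfy $k_0\ge k_1\ge1$ and $k_0+k_1=|\cM|$. For $\alpha\in[N]\cup\{*\}$, let $A_\alpha=a(\alpha,\cdot)$ be the corresponding slice of $a$.

\begin{lemma}\label{lem:local}
Let $N>|\cM|$, and let $G$ be local and homogeneous of degree $D$.
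\begin{enumerate}
\item[(a)] If $D<|\cM|$, then $G=0$.
\item[(b)] If $\{1\}\in\cM$, then the entries of $G(b,\cdot)$ have order $k_0$ in $A_b$ for $b\in[N]$, and the entries of $G(*,\cdot)$ have order $k_1$ in $A_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate when $|\cM|\le2$. Indeed, $G(x)$ is always divisible by $a(x)$. If $|\cM|=2$, every point $x$ lies on a line $\ell$, so $G(x)\in a(x)I_\ell$. This covers (a) for $d\le1$, including $d=0$, where an array is a scalar. We proceed by induction on $d$.

For (b), complete the coordinates of $A_\alpha$ to a linear coordinate system, and expand $G(\alpha,\cdot)$ in monomials of the added coordinates. Each coefficient is a homogeneous polynomial map of $A_\alpha$. It is local for $\cM_0$ if $\alpha\in[N]$, and for $\cM_1$ if $\alpha=*$. The reason is that all linear forms in these locality conditions are functions of $A_\alpha$ alone. By (a) in dimension $d-1$, the coefficients of degree below $k_0$, respectively $k_1$, vanish. This proves (b).

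For (a) with $|\cM|\ge3$, note that $\cM$ contains at least two singletons. After relabeling, $\{1\}\in\cM$ and $k_0\ge2$. For each $x'\in[N]^{d-1}$, part (b) lets us apply Lemma~\ref{lem:order} to $Q_\alpha=G(\alpha,x')$. Hence $G=0$.
\end{proof}

Now let $\cR$ be hereditary, and set
\[
\cM=\{[d]\setminus r:r\in\cR_+\},\qquad N=6K .
\]
Then $|\cM|=K\ge3$, all singletons belong to $\cM$, and $[d]\notin\cM$. So there is a position $j$ such that $\cM$ is not closed under adding $j$. This is the coordinate in Theorem~\ref{thm:lower}, and we relabel it as $1$. Then $k_1<k_0$.

\begin{lemma}\label{lem:final}
Let $G$ be tangent and homogeneous of degree $K$, with $G(*,\dots,*)=0$. Then $G(b,*,\dots,*)=0$ for every $b\in[N]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:euler}, $G'=G-c\,a$ is local for some $c$. Its total is
\[
\tau(a)=G'(a)(*,\dots,*)=-c(a)\,a(*,\dots,*).
\]
We first show that $\tau=0$.

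At each position, partition $[N]$ into three sets of size $2K$. This gives three subgrids with no symbol in common at any position. Let $a=a_1+a_2+a_3$, with $a_i$ supported on the $i$th subgrid. Since $a(x)$ divides $G'(x)$, the array $G'(a)$ is supported on the three subgrids.

Every admissible cell has an unstarred position. So for an admissible cell $y$ of the first subgrid, only that subgrid contributes to $a(y)$ and to $G'(a)(y)$. Let $\ell$ be a line through $y$. The cell of $\ell$ that is starred in the direction of $\ell$ is admissible, so $\ell$ fixes a symbol of the first subgrid. Each generator of $I_\ell$ therefore becomes either zero or a generator for the corresponding line of that subgrid.

Now expand the restriction of $G'(a)$ to the first subgrid in monomials of $(a_2,a_3)$. By the previous paragraph, each coefficient is a local map of $a_1$. For a nonconstant monomial its degree is less than $K$, so it vanishes by Lemma~\ref{lem:local}(a). The same holds for the other two subgrids, and we obtain
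\[
\tau(a_1+a_2+a_3)=\tau(a_1)+\tau(a_2)+\tau(a_3).
\]
Let $t$ be the total of $a_1$. Take $a_2=s\delta_x$ and $a_3=-(t+s)\delta_{x'}$, for fixed points $x,x'$ of the second and third subgrids. The total of $a$ is then zero, so
\[
0=\tau(a_1)+\tau(\delta_x)s^K+\tau(-\delta_{x'})(t+s)^K\qquad\text{for all }s\text{ and }a_1 .
\]
For $t\ne0$, the coefficient of $s$ shows that $\tau(-\delta_{x'})=0$. Setting $s=0$ then gives $\tau(a_1)=0$ for all $a_1$. A monomial of $\tau$ involves at most $K$ points, and these lie in the first subgrid for a suitable choice of the partitions. Hence $\tau=0$.

It follows that $c=0$, so $G$ is local. By Lemma~\ref{lem:local}(b), $Q_b=G(b,*,\dots,*)$ has order $k_0\ge2$ in $A_b$. The sum $Q_*$ is zero, so it also has order $k_0$ in $A_*$. Since $K=k_0+k_1<2k_0$, Lemma~\ref{lem:order} with both orders equal to $k_0$ gives $Q_b=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

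By adding unused evaluations, we may assume that $m=K-1$. Let $\beta$ be the supremum on the right of \eqref{eq:lower}.

\emph{Step 1: random models.} Let $\mathcal A$ be the set of arrays with entries in $[0,1]$ and total $2N^d/3$. Divide $[0,1]^d$ into $N^d$ equal boxes, indexed by $x\in[N]^d$. Divide each box into $M^d$ equal small cubes, where $M\to\infty$ along the factorials.

For rational $a\in\mathcal A$ and large $M$, choose in each box $x$ a uniformly random set of $a(x)M^d$ small cubes, independently across boxes. Let $g_M$ be the indicator of their union. Then $g_M\in\mathcal G$.

\emph{Step 2: polynomials.} Let $Y$ be the set of cells whose unstarred positions form a pattern $r\in\cR$. Such a cell $y$ specifies a box in $[0,1]^r$. Let $h^M_y(a)$ be the mean of $H$ when $R=r$, $X_r$ is uniform on that box, and $U$ and $g_M$ are drawn independently. When $r=[d]$, take this mean conditionally on $g_M(X)=1$.

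For fixed $(X_r,U)$, a sequence of values read prescribes $g_M$ on at most $m$ small cubes. In box $x$, the probability that $i$ given cubes are chosen and $i'$ other given cubes are not is
\[
\frac{(t)_i\,(M^d-t)_{i'}}{(M^d)_{i+i'}},\qquad t=a(x)M^d,
\]
where $(t)_i$ is a falling factorial. Under the conditioning, the cube containing $X$ is already determined, and in its box both $t$ and $M^d$ decrease by one. So $h_y^M$ is a polynomial in $a$ of degree at most $m$, and its coefficients are bounded uniformly in $M$. We use this polynomial also when the conditioning event is null.

Pass to a subsequence along which all these polynomials converge. The total of $a$ is a nonzero constant on $\mathcal A$. So each limit agrees on $\mathcal A$ with a homogeneous polynomial $h_y$ of degree $m$.

\emph{Step 3: the bias.} Consider MAR mechanisms that are constant on boxes, with values $\pi(y)$, $y\in Y$. For $r\ne[d]$ and $x_r$ in the box $y$, the integral $\int g_M\dd x_{-r}$ is an average of at least $M$ nonpositively correlated Bernoulli variables. Its mean is $N^{|r|-d}a(y)$ and its variance is at most $1/M$. For $r=[d]$, the mean of $g_M(X)H$ on the box $x$ is exactly $a(x)h_x^M(a)$.

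Since $H$ is bounded, the average of $\frac23\E_{g_M,0,\pi}H$ over $g_M$ therefore converges to $N^{-d}\sum_y\pi(y)a(y)h_y(a)$. Rational arrays are dense in $\mathcal A$, so
\begin{equation}\label{eq:semi}
[h]:=\sup_{a\in\mathcal A,\ \pi}\Big|\sum_{y\in Y}\pi(y)a(y)h_y(a)\Big|\le N^d\beta .
\end{equation}
The expression $[\,\cdot\,]$ is a seminorm on the finite-dimensional space of families $(h_y)_{y\in Y}$ of homogeneous polynomials of degree $m$.

\emph{Step 4: the left side of \eqref{eq:lower}.} Let $a^\circ$ be the array of values of $g^\circ$. For $a=a^\circ$ we have $g_M=g^\circ$, if boxes and cubes are taken closed on the right. Let $f_b$ be the value of $f$ on the boxes with first symbol $b$, and let $f_*=0$. Since $\int g^\circ f\dd x_1=0$,
\begin{equation}\label{eq:signal}
\E_{g^\circ,\theta,\pi^\circ}H=\frac{3}{2|\cR|N^d}\sum_{y\in Y}(1+\theta f_{y_1})\,a^\circ(y)h_y(a^\circ)=:\Lambda_0(h)+\theta\Lambda_1(h).
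\end{equation}
Here $\Lambda_0$ and $\Lambda_1$ are linear functionals that depend only on $\cR$.

\emph{Step 5: comparison.} Let $h$ be any family with $[h]=0$, and define $G(x)=a(x)h_x$ for $x\in[N]^d$. The cone generated by $\mathcal A$ has nonempty interior, so the homogeneous polynomials in \eqref{eq:semi} vanish identically.

The mechanism that always reveals every coordinate gives $G(*,\dots,*)=0$. Next take a cell $y\in Y$ with at least one star. Consider the mechanism that uses the pattern of $y$ on the box $y$ and reveals every coordinate elsewhere. It is MAR, and it gives
\[
a(y)h_y+G(*,\dots,*)-G(y)=0 .
\]
So $G(y)=a(y)h_y$ for all $y\in Y$. Thus $G$ is tangent and homogeneous of degree $K$, with total zero. The cells of pattern $r$ contribute
\[
G(*,\dots,*)+\theta\,1\{1\in r\}\sum_bf_b\,G(b,*,\dots,*),
\]
evaluated at $a^\circ$, to the sum in \eqref{eq:signal}. By Lemma~\ref{lem:final}, this is zero.

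Hence $\Lambda_0$ and $\Lambda_1$ vanish on the kernel of the seminorm. In finite dimension this implies $|\Lambda_0(h)|+|\Lambda_1(h)|\le C'[h]$ for all $h$, with $C'$ depending only on $\cR$. Together with \eqref{eq:semi} and \eqref{eq:signal}, this proves \eqref{eq:lower}. \qed

\end{document}
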